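# Saddle Point Seeking with Proximal Responses Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In the partial regularization method two players solve proximal subproblems and then move along subgradients. This article asks what can be achieved from the solutions of the subproblems alone. For Lipschitz convex-concave functions on compact convex sets, averaged relaxation of these solutions is shown to converge to a saddle point. It reaches duality gap $\varepsilon$ in $O(\varepsilon^{-2}+(\rho\varepsilon)^{-1})$ calls, where $\rho>0$ is the fixed regularization parameter. Among deterministic methods that call only at feasible points, this is the best dimension-free order, provided that $\rho$ is not exponentially small in $1/\varepsilon$. If infeasible proximal centers are allowed, the best deterministic dimension-free order is $\varepsilon^{-2}+\min\{\rho^{-1/2}\varepsilon^{-3/2},\varepsilon^{-4}\}$ for every $\rho>0$.

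**Key words:** Saddle point, partial regularization, best response, oracle complexity, decomposition.

## 1. Introduction

Consider a finite convex-concave function $L:R^n\times R^m\to R$ and compact convex sets $X\subset R^n$, $Y\subset R^m$. We look for a point of $Z=X\times Y$ with a small *duality gap*

$$\operatorname{gap}(x,y)=\max_{v\in Y}L(x,v)-\min_{u\in X}L(u,y).$$

The gap vanishes exactly at the saddle points. Ruszczyński [18] associated with this problem a game with the objectives

$$P(x,y)=\max_{\eta\in Y}\Big[L(x,\eta)-\frac\rho2\|\eta-y\|^2\Big],\qquad D(x,y)=\min_{\xi\in X}\Big[L(\xi,y)+\frac\rho2\|\xi-x\|^2\Big],\tag{1.1}$$

where $\rho>0$. We call the solutions $\eta(x,y)$ and $\xi(x,y)$ of these subproblems the *responses*. The method of [18] uses them as predictions: it moves along subgradients of $L$ taken at $(x,\eta)$ and $(\xi,y)$, and it converges for every $\rho>0$.

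The saddle points are the fixed points of $(\xi,\eta)$, so the responses already determine them. Are the subgradients needed, and what does it cost to do without them?

We work under the following assumption.

**(A)** *The sets $X$ and $Y$ contain the origin and lie in the unit balls. On $Z$ the function $L$ is Lipschitz with constant 1 in each variable.*

For radius $R$ and Lipschitz constant $G$, replace $\varepsilon$ by $\varepsilon/(GR)$ and $\rho$ by $\rho R/G$ in all that follows.

A *call* at $(x,y)$ returns $\xi(x,y)$ and $\eta(x,y)$. A method knows $X$, $Y$, $\rho$ and $\varepsilon$, but learns about $L$ only through calls. Let $N_{\rm free}$ be the least number of calls with which a deterministic method finds a point of $Z$ with gap at most $\varepsilon$, for all problems satisfying (A), in all dimensions. Define $N_{\rm feas}$ in the same way for methods that call only at points of $Z$. We prove that for $\varepsilon\le1/200$, up to absolute constant factors,

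$$N_{\rm feas}\asymp\frac1{\varepsilon^2}+\frac1{\rho\varepsilon}\qquad\text{if }\rho\ge e^{-1/(200\varepsilon)},\tag{1.2}$$

and

$$N_{\rm free}\asymp\begin{cases}\varepsilon^{-2}&\text{if }\rho\ge\varepsilon,\\ \rho^{-1/2}\varepsilon^{-3/2}&\text{if }\varepsilon^5\le\rho\le\varepsilon,\\ \varepsilon^{-4}&\text{if }0<\rho\le\varepsilon^5.\end{cases}\tag{1.3}$$

The averaged subgradient method with bounded subgradients needs $O(\varepsilon^{-2})$ steps [13, 14]. Responses thus match this order precisely when $\rho$ is at least of order $\varepsilon$, and they lose value as $\rho$ decreases further. In minimization the opposite happens, since one proximal step with $\rho\le\varepsilon$ from the origin gives accuracy $\varepsilon$.

Moving towards the responses is an old idea. For $\rho=0$ it is fictitious play, which converges in matrix games [16] but may be very slow [1]. Hofbauer and Sorin [11] used the duality gap as a Lyapunov function for its continuous-time version, and equilibrium computation from best responses is studied in [2, 9].

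The works closest to our iteration are the relaxation methods of [19] and [10]. The latter uses the same regularized gap as we do, but assumes differentiable objectives and performs a line search. A rate for regularized fictitious play with bilinear coupling is given in [21]. The method of [5] takes a proximal step in one variable and needs a Lipschitz gradient in the other. Recent schemes smooth the objectives [20] or correct the responses by a second step [22]. We know of no earlier rate for plain proximal relaxation under (A) alone, and of no earlier lower bound showing the dependence on $\rho$ in (1.2) or (1.3).

Section 2 contains the basic estimate. The method is stated in section 3 and analyzed in section 4. In section 5 we accelerate it by means of infeasible centers. Section 6 proves the lower bounds, and section 7 discusses decomposition.

Norms are Euclidean and $\Pi_Z$ is the projection on $Z$. For $z=(x,y)$ and $w=(u,v)$ we write $\Psi(z,w)=L(x,v)-L(u,y)$. This is the Ky Fan function of the problem (cf. [8]). It is convex in $z$ and concave in $w$, and $\operatorname{gap}(z)=\max_{w\in Z}\Psi(z,w)$.

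## 2. The gap of the game

The difference of the two objectives in (1.1) is

$$V(z)=P(z)-D(z)=\max_{w\in Z}\Big[\Psi(z,w)-\frac\rho2\|w-z\|^2\Big].$$

The maximum is attained at $\zeta(z)=(\xi(z),\eta(z))$. Assumption (A) gives

$$\Psi(z,w)\le\sqrt2\,\|w-z\|,\qquad z,w\in Z,\tag{2.1}$$

and hence $0\le V\le1/\rho$ on $Z$. Although $V$ is nonsmooth, a step towards $\zeta(z)$ produces an error of only second order.

**Lemma 1.** *Assume (A). Let $z\in Z$, $\zeta=\zeta(z)$, $\Delta=\|\zeta-z\|^2$ and $z^+=\Pi_Z(z+\tau(\zeta-z))$. If $0<\tau\le1$, then*

$$V(z^+)\le(1-\tau)V(z)+\frac\rho2\tau(1-\tau)\Delta+\frac{\tau^2}\rho,\tag{2.2}$$

*and for all $w\in Z$,*

$$\tau\Psi(z,w)+V(z^+)+\frac\rho2\|w-z^+\|^2\le V(z)+\frac\rho2\|w-z\|^2+\frac{\tau^2}\rho.\tag{2.3}$$

*If $\tau>1$, then (2.3) holds with both terms $V$ deleted.*

**Proof.** Strong concavity of the function maximized by $\zeta$ yields

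$$\Psi(z,w)-\frac\rho2\|w-z\|^2\le V(z)-\frac\rho2\|w-\zeta\|^2,\qquad w\in Z.\tag{2.4}$$

The point $\tilde z=z+\tau(\zeta-z)$ satisfies the identity

$$\|w-\tilde z\|^2=(1-\tau)\|w-z\|^2+\tau\|w-\zeta\|^2-\tau(1-\tau)\Delta.\tag{2.5}$$

Multiplying (2.4) by $\tau$ and using (2.5), we get

$$\tau\Psi(z,w)+\frac\rho2\|w-\tilde z\|^2\le\tau V(z)+\frac\rho2\|w-z\|^2-\frac\rho2\tau(1-\tau)\Delta.\tag{2.6}$$

Let $\tau\le1$, so that $z^+=\tilde z$. By convexity and (2.1),

$$\Psi(z^+,w)\le(1-\tau)\Psi(z,w)+\sqrt2\,\tau\|w-\zeta\|.$$

Together with (2.5) and (2.4) this gives

$$\Psi(z^+,w)-\frac\rho2\|w-z^+\|^2\le(1-\tau)V(z)+\frac\rho2\tau(1-\tau)\Delta+\sqrt2\,\tau\|w-\zeta\|-\frac\rho2\|w-\zeta\|^2.$$

The last two terms sum to at most $\tau^2/\rho$, which proves (2.2). The sum of (2.2) and (2.6) is (2.3).

Let $\tau>1$. Setting $w=z$ in (2.4) shows that $\rho\Delta/2\le V(z)$. The first and last terms on the right of (2.6) therefore sum to at most $\tau^2V(z)\le\tau^2/\rho$. It remains to note that $\|w-z^+\|\le\|w-\tilde z\|$. □

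## 3. The method

Lemma 1 suggests keeping the prediction step of [18] and using its result directly.

**Initialization.** Set $x^0=0$, $y^0=0$ and $k=0$. Choose positive stepsizes $\tau_0,\tau_1,\dots$

**Responses.** Obtain $\xi^k=\xi(x^k,y^k)$ and $\eta^k=\eta(x^k,y^k)$.

**Step.** Set

$$x^{k+1}=\Pi_X\big(x^k+\tau_k(\xi^k-x^k)\big),\qquad y^{k+1}=\Pi_Y\big(y^k+\tau_k(\eta^k-y^k)\big),$$

replace $k$ by $k+1$ and return to Responses.

The result of the method is an average of the points $z^k=(x^k,y^k)$. All calls are made in $Z$, and for $\tau_k\le1$ the projections can be omitted.

The need for averaging is seen from $L(x,y)=xy$ on $[-1,1]^2$. Near the saddle point each step multiplies $\|z^k\|$ by $(1+\tau_k^2/\rho^2)^{1/2}$.

## 4. Convergence

**Theorem 1.** *Assume (A). Let $0<\tau_k\le1$, $\sum\tau_k=\infty$ and $\sum\tau_k^2<\infty$. Then the averages $\bar z^k=\sum_{i\le k}\tau_iz^i/\sum_{i\le k}\tau_i$ converge to a saddle point of $L$ on $Z$.*

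**Proof.** We sum (2.3), use the convexity of $\Psi(\cdot,w)$ and maximize over $w$. The squared diameter of $Z$ is at most 8, so

$$\operatorname{gap}(\bar z^k)\le\frac{V(z^0)+4\rho+\rho^{-1}\sum_{i\le k}\tau_i^2}{\sum_{i\le k}\tau_i}.\tag{4.1}$$

Hence all accumulation points of $\{\bar z^k\}$ are saddle points.

We finish with Opial's argument. Let $w$ and $w'$ be accumulation points. Since $\Psi(z^k,w)\ge0$, inequality (2.3) implies that $V(z^k)+\frac\rho2\|w-z^k\|^2$ converges. The same is true for $w'$. By subtraction, $\langle z^k,w-w'\rangle$ converges, and so does $\langle\bar z^k,w-w'\rangle$. Thus $\langle w,w-w'\rangle=\langle w',w-w'\rangle$, that is, $w=w'$. □

A finite convex-concave function is Lipschitz on bounded sets [17, Theorem 35.1]. After translation and scaling, Theorem 1 therefore applies to all compact convex sets and all starting points, and no constants need to be known.

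To estimate the rate we use an elementary fact. For $\tau_k=2/(k+4)$ and $A>0$,

$$r_0\le A\ \text{ and }\ r_{k+1}\le(1-\tau_k)r_k+A\tau_k^2\ \ (k<K)\quad\Longrightarrow\quad r_K\le\frac{4A}{K+4}.\tag{4.2}$$

This follows by induction from $(j-1)/j^2\le1/(j+1)$ with $j=k+4$.

**Theorem 2.** *Assume (A), let $\rho,\varepsilon>0$, and put $K=\lceil\max\{64/\varepsilon^2,\,6/(\rho\varepsilon)\}\rceil$. Use $\tau_k=2/(k+4)$ for $k<K$ and $\tau_k=\rho\varepsilon/2$ afterwards. Then the mean of $z^K,\dots,z^{2K-1}$ has gap at most $\varepsilon$.*

**Proof.** Since $\Delta\le8$, inequality (2.2) shows that $r_k=V(z^k)-4\rho$ satisfies (4.2) with $A=1/\rho$. Thus $V(z^K)\le4\rho+4/(\rho K)$.

Now sum (2.3) over $K\le k<2K$ as in (4.1), with $\tau=\rho\varepsilon/2$. Whether or not $\tau\le1$, the gap of the mean is at most

$$\frac{8\rho+4/(\rho K)}{K\tau}+\frac\tau\rho=\frac{16}{K\varepsilon}+\frac8{\rho^2K^2\varepsilon}+\frac\varepsilon2\le\varepsilon.\qquad\square$$

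## 5. Infeasible centers

For $\rho\ge\varepsilon/2$, Theorem 2 uses $O(\varepsilon^{-2})$ calls. Suppose now that $\varepsilon\le1$ and $\rho<\sigma$, where $\sigma=\varepsilon/2$. We shall imitate the larger parameter $\sigma$ by moving the proximal centers away from $Z$. Define

$$W(z)=\max_{w\in Z}\Big[\Psi(z,w)-\frac\sigma2\|w\|^2\Big],$$

and let $w(z)$ be the maximizer. Note that $\operatorname{gap}(z)\le W(z)+\sigma$.

**Lemma 2.** *Assume (A). Given $z,p\in Z$ and $\delta>0$, one can find $p'\in Z$ such that*

$$\|p'-w(z)\|\le\max\Big\{\frac14\|p-w(z)\|,\ \delta\Big\}$$

*with $2\min\{\lceil12\sqrt{\sigma/\rho}\,\rceil,\lceil8/\delta^2\rceil\}$ calls.*

**Proof.** Write $z=(x,y)$, $w=w(z)$ and $\kappa=\sigma/\rho-1>0$. For $q=(q_x,q_y)\in R^n\times R^m$, two calls give

$$S(q)=\big(\xi(-\kappa q_x,y),\ \eta(x,-\kappa q_y)\big).$$

This is the proximal point of $-\kappa q$ for the convex function $f$ equal to $-\Psi(z,\cdot)/\rho$ on $Z$ and to $+\infty$ elsewhere. The equation $S(q)=q$ means that $0\in\rho\,\partial f(q)+\sigma q$, so its only solution is $w$.

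A proximal mapping is nonexpansive and is the gradient of a convex function $\varphi$ [12]. Hence $q-S(q)$ is the gradient of

$$\Phi(q)=\frac12\|q\|^2+\frac1\kappa\varphi(-\kappa q).$$

The function $\Phi$ is strongly convex with modulus 1, has minimizer $w$, and has a gradient with Lipschitz constant $\ell=\sigma/\rho$. With $J$ gradient evaluations, Nesterov's method started at $p$ finds $q$ such that

$$\Phi(q)-\Phi(w)\le\frac{4\ell\|p-w\|^2}{(J+2)^2}$$

[15, Theorem 2.2.2]. For $J=\lceil12\sqrt\ell\,\rceil$, strong convexity gives $\|q-w\|\le\|p-w\|/4$, and we take $p'=\Pi_Z(q)$.

The second count comes from averaging, as in [4]. Put $q_0=p$ and $iq_i=(i-1)q_{i-1}+S(q_{i-1})$ for $i\ge1$. All these points lie in $Z$. Monotonicity of the proximal mapping gives $\langle S(q)-w,q-w\rangle\le0$, so

$$i^2\|q_i-w\|^2\le(i-1)^2\|q_{i-1}-w\|^2+8.$$

Thus $\|q_i-w\|^2\le8/i$, and we may take $p'=q_i$ with $i=\lceil8/\delta^2\rceil$. □

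The modified method starts from $z^0=p^0=0$ and sets

$$z^{k+1}=(1-\tau_k)z^k+\tau_kp^k,\qquad\tau_k=\frac2{k+4}.\tag{5.1}$$

It then obtains $p^{k+1}$ from Lemma 2, applied to $z^{k+1}$ and $p^k$ with $\delta=\sigma/15$. One application per step suffices, because the decrease of $W$ pays for the motion of $w(z^k)$.

**Theorem 3.** *Assume (A), $\varepsilon\le1$ and $0<\rho<\sigma=\varepsilon/2$. For $K=\lceil24/\sigma^2\rceil-4$, method (5.1) gives $\operatorname{gap}(z^K)\le\varepsilon$. It makes $O(\min\{\rho^{-1/2}\varepsilon^{-3/2},\varepsilon^{-4}\})$ calls.*

**Proof.** Let $w^k=w(z^k)$, $d_k=\|p^k-w^k\|$ and $s_k=\|w^{k+1}-w^k\|$. Convexity in $z$, strong concavity in $w$ and (2.1) give

$$\begin{aligned}W(z^{k+1})&\le(1-\tau_k)\Big[\Psi(z^k,w^{k+1})-\frac\sigma2\|w^{k+1}\|^2\Big]+\tau_k\Psi(p^k,w^{k+1})\\&\le(1-\tau_k)\Big[W(z^k)-\frac\sigma2s_k^2\Big]+\sqrt2\,\tau_k(d_k+s_k).\end{aligned}$$

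By Lemma 2, $d_{k+1}^2\le(d_k^2+s_k^2)/8+\delta^2$. Put $r_k=W(z^k)+\sigma d_k^2$. Since $\tau_k\le1/2$,

$$\begin{aligned}r_{k+1}&\le(1-\tau_k)r_k-\frac\sigma8s_k^2-\frac{3\sigma}8d_k^2+\sqrt2\,\tau_k(d_k+s_k)+\sigma\delta^2\\&\le(1-\tau_k)r_k+\frac{16\tau_k^2}{3\sigma}+\sigma\delta^2.\end{aligned}$$

For $k<K$ we have $\tau_k\ge\sigma^2/12$, so $\sigma\delta^2\le2\tau_k^2/(3\sigma)$. Also $r_0\le1/\sigma+2\sigma\le6/\sigma$. Therefore (4.2) applies with $A=6/\sigma$, and

$$W(z^K)\le\frac{24}{\sigma(K+4)}\le\sigma.$$

Consequently $\operatorname{gap}(z^K)\le2\sigma=\varepsilon$. The number of calls is at most $K$ times that in Lemma 2. □

## 6. Lower bounds

Our examples are built from the game of naming the larger number, whose role in best response methods is discussed in [2]. We hide it with a resisting oracle in the manner of [14].

Fix an integer $M\ge1$ and $\gamma\in(0,1/3]$. Let $X=Y$ be the unit ball of $R^{3M}$, and let $e_1,\dots,e_M$ be orthonormal vectors. For $0\le k\le M$, denote by $\Pi_k$ the projection on the orthogonal complement of $e_{k+1},\dots,e_M$. Each example is specified by:

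- vectors $a_i\in\operatorname{span}(e_i,\dots,e_M)$ with $\|a_i\|\le1/\gamma$, for $i=1,\dots,M$;
- a point $\bar u\in X$ with $\langle a_i,\bar u\rangle=1$ for all $i$;
- finite convex functions $\omega$ and $\psi$ with $\omega(\bar u)\le0$, $\psi(\bar u)\le1/4$ and $\psi\ge0$.

The coefficients of the $a_i$ will not depend on the choice of the $e_l$. The values $\omega(x)$ and $\psi(x)$ will be fixed functions of $\|x\|$ and the numbers $\langle e_l,x\rangle$.

Put $f_i(x)=-\langle a_i,x\rangle$ for $i\le M$, $f_{M+1}=0$ and $f_{M+2}=\omega$. Let $L_0(x,y)$ be the value of the matrix game

$$A_{ij}(x,y)=\frac12\operatorname{sgn}(j-i)+f_i(x)-f_j(y),\qquad1\le i,j\le M+2,$$

in which the row player maximizes. Finally, define

$$L(x,y)=\frac\gamma{10}\big[L_0(x,y)+\psi(x)-\psi(y)\big].\tag{6.1}$$

For fixed $y$, the value $L_0$ is the maximum, over mixed strategies $p$, of $\sum p_if_i(x)$ plus a term independent of $x$. So it is convex in $x$ and inherits any common Lipschitz constant of the $f_i$. The minimax theorem gives $L(x,y)=-L(y,x)$. Hence $L$ is convex-concave and $\eta(x,y)=\xi(y,x)$.

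**Lemma 3.** *Let $1\le k\le M$ and $y\perp e_k,\dots,e_M$. Suppose that $\omega(x')\le\omega(x)$, and that $\langle a_i,x'\rangle$ equals $\langle a_i,x\rangle$ for $i\le k$ and zero for $i>k$. Then $L_0(x',y)\le L_0(x,y)$.*

**Proof.** Take an optimal column strategy $q$ at $(x,y)$. Form $q'$ by moving its mass on $k+1,\dots,M+1$ to $k$. Since $f_j(y)=0$ for $k\le j\le M+1$, the sum $\sum q_jf_j(y)$ does not change.

For $i\le k$ and for $i=M+2$, the payoff of row $i$ does not increase when $(x,q)$ is replaced by $(x',q')$. For $k<i\le M+1$ we have $f_i(x')=0=f_{M+1}(x)$ and

$$\sum_jq'_j\operatorname{sgn}(j-i)=2q_{M+2}-1\le\sum_jq_j\operatorname{sgn}(j-M-1).$$

The new payoff of such a row is thus at most the old payoff of row $M+1$. So no row earns more than $L_0(x,y)$ against $q'$. □

We say that an example has the *chain property* for a class of calls if, for $1\le k<M$ and every call $(x,y)$ of that class,

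$$x,y\perp e_k,\dots,e_M\quad\Longrightarrow\quad\xi(x,y)\perp e_{k+1},\dots,e_M.\tag{6.2}$$

**Lemma 4.** *Suppose that the chain property holds for a class of calls. For every deterministic method making at most $M-1$ calls of that class, the vectors $e_l$ can be chosen so that its result has gap at least $\gamma/20$.*

**Proof.** The responses are unique. Applying an orthogonal map to the $e_l$ and to the call therefore applies the same map to the responses. In particular, the responses lie in the span of $x,y,e_1,\dots,e_M$, as reflection in this span shows.

We may assume that exactly $M-1$ calls are made. When the $k$th call $(x^k,y^k)$ arrives, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to all $x^i,y^i$ with $i\le k$. Let

$$H_k=\operatorname{span}\{x^i,y^i,e_i:i\le k\}.$$

Complete the system by any orthonormal $e_{k+1},\dots,e_M\perp H_k$. By (6.2), both responses lie in $H_k$. Any two completions differ by an orthogonal map fixing $H_k$ pointwise, so they give the same responses. We return these to the method.

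Treat the result $(x,y)$ as call number $M$ and choose $e_M$ by the same rule. Dimension $3M$ suffices for all the choices, and the final system is consistent with every answer.

Since $f_M(y)=0$, all entries in column $M$ of $A(\bar u,y)$ are at most $-1/2$. Hence

$$L(\bar u,y)\le\frac\gamma{10}\Big(-\frac12+\frac14\Big)=-\frac\gamma{40}.$$

Similarly $L(x,\bar u)=-L(\bar u,x)\ge\gamma/40$. □

Our first example must withstand arbitrarily distant centers. The function $\omega$ will switch the game off near the boundary of the ball. Walls of this kind are used for a different purpose in [6].

**Lemma 5.** *Suppose that*

$$M\le(3\gamma)^{-2}\qquad\text{or}\qquad M\le\min\big\{(3\gamma)^{-4},\ (1080\rho\gamma^3)^{-1/2}\big\}.$$

*Then there is an example that satisfies (A) and has the chain property for all calls.*

**Proof.** Put $\beta=\min\{\gamma,1/(3\sqrt M)\}$, $\alpha=\gamma^2/\beta$ and $r=1-\beta/\alpha\in[0,1)$. If $M\le(3\gamma)^{-2}$, then $\alpha=\gamma$ and $r=0$. Otherwise $\alpha^2=9\gamma^4M$. In both cases

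$$9\alpha^2\le1,\qquad120\rho\alpha^2rM\le\gamma.\tag{6.3}$$

With the convention $r^0=1$, define

$$a_i=\frac1\alpha\sum_{l=i}^Mr^{l-i}e_l,\qquad\bar u=\beta\sum_{l<M}e_l+\alpha e_M.$$

Then $\|a_i\|^2\le1/(\alpha\beta)=\gamma^{-2}$, $\langle a_i,\bar u\rangle=1$ and $\|\bar u\|^2\le2/9$. Next, let

$$h_i(x)=\max_{0\le j\le M}|\langle a_i,\Pi_jx\rangle|\quad(i\le M),\qquad h_{M+1}=0,$$

$$\psi(x)=\frac1{4M}\sum_{i=1}^Mh_i(x),\qquad\omega(x)=\max_{1\le i\le M+1}\big[9\|\Pi_{i-1}x\|^2+3h_i(x)\big]-5.$$

All coefficients of $a_i$ and $\bar u$ are nonnegative, so $h_i(\bar u)\le1$. Thus $\psi(\bar u)\le1/4$ and $\omega(\bar u)\le0$. On $X$ the function $\omega$ has Lipschitz constant $18+3/\gamma\le9/\gamma$, and $\psi$ has Lipschitz constant $1/(4\gamma)$. Hence (6.1) satisfies (A).

Let $x,y\perp e_k,\dots,e_M$, $\xi=\xi(x,y)$ and $\chi=\max_ih_i(\xi)$. We shall find $\xi'\in X$, orthogonal to $e_{k+1},\dots,e_M$, whose objective value in the subproblem for $D$ is no larger than that of $\xi$. Uniqueness then gives $\xi=\xi'$.

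*Case 1: $\omega(\xi)\ge1+\chi$.* Take $\xi'=\Pi_k\xi$. This does not increase any $h_i$, nor $\psi$, $\omega$, the norm, or the distance to $x$. For $i\le M+1$,

$$A_{ij}(\xi',y)\le\frac12+\chi-f_j(y)\le A_{M+2,j}(\xi,y).$$

Also $A_{M+2,j}(\xi',y)\le A_{M+2,j}(\xi,y)$. Therefore

$$L_0(\xi',y)\le\min_jA_{M+2,j}(\xi,y)\le L_0(\xi,y).$$

*Case 2: $\omega(\xi)<1+\chi$.* Since $\omega(\xi)\ge3\chi-5$, we have $\chi<3$ and $\omega(\xi)<4$. Write $s_i=\langle a_i,\xi\rangle$ and take

$$\xi'=\Pi_{k-1}\xi+\alpha s_ke_k.$$

For $i\le k$ we have $s_i=\langle a_i,\Pi_{k-1}\xi\rangle+r^{k-i}s_k=\langle a_i,\xi'\rangle$, and for $i>k$ we have $\langle a_i,\xi'\rangle=0$. Moreover, $\Pi_j\xi'$ equals $\Pi_j\xi$ for $j<k$ and $\xi'$ for $j\ge k$. So $h_i(\xi')\le h_i(\xi)$ for $i\le k$, and $h_i(\xi')=0$ for $i>k$. In particular,

$$\psi(\xi')\le\psi(\xi)-\frac{h_{k+1}(\xi)}{4M}.$$

In the maximum defining $\omega$, the terms with $i\le k$ do not increase when $\xi$ is replaced by $\xi'$. Each term with $i>k$ becomes

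$$9\|\xi'\|^2=9\|\Pi_{k-1}\xi\|^2+9\alpha^2s_k^2\le9\|\Pi_{k-1}\xi\|^2+3h_k(\xi)\le\omega(\xi)+5<9.$$

Thus $\xi'\in X$ and $\omega(\xi')\le\omega(\xi)$. Lemma 3 gives $L_0(\xi',y)\le L_0(\xi,y)$. Finally, $\langle e_k,\xi\rangle=\alpha(s_k-rs_{k+1})$, so

$$\|\xi'-x\|^2-\|\xi-x\|^2\le\alpha^2\big[s_k^2-(s_k-rs_{k+1})^2\big]\le6\alpha^2r\,h_{k+1}(\xi).$$

The objective changes by at most $h_{k+1}(\xi)\,[\,3\rho\alpha^2r-\gamma/(40M)\,]$, which is nonpositive by (6.3). □

Against feasible calls the chain can be longer. We construct it by factoring the triangular matrix of ones through power series. The factorization with two factors $(1-t)^{-1/2}$ is well known (see [3, 7]). We need one in which the coefficients of one factor also vary slowly.

**Lemma 6.** *Suppose that $\rho\le1/3$ and*

$$M\le\min\big\{(320\rho\gamma)^{-1},\ e^{1/(4\gamma)-1}\big\}.$$

*Then there is an example that satisfies (A) and has the chain property for calls in $Z$.*

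**Proof.** For a function $F$ analytic in the disc $|t|<1$, let $\|F\|_M$ be the Euclidean norm of its first $M$ Taylor coefficients. If $H$ is analytic without zeros and $|F|\le|H|$, then $\|F\|_M\le\|H\|_M$. Indeed, $F$ has the same first $M$ coefficients as $(F/H)H_M$, where $H_M$ is the truncation of $H$ to $M$ terms, and Parseval's identity applies.

Write $\lambda=1-t$. The squared coefficient of $t^s$ in $\lambda^{-1/2}$ is at most $1/(s+1)$, so

$$\Omega:=\|\lambda^{-1/2}\|_M^2\le1+\ln M\le\frac1{4\gamma}.$$

Put $b=8\gamma^2$, $g=b\sqrt\Omega$ and

$$c(t)=2\gamma\,\frac{1+g/\sqrt\lambda}{\lambda+g\sqrt\lambda+b},\qquad d(t)=\frac1{2\gamma}\Big(1+\frac b{\lambda+g\sqrt\lambda}\Big).$$

These series have real coefficients $c_s,d_s$, and $c(t)d(t)=1/(1-t)$.

The numbers $1$, $\sqrt\lambda$ and $\lambda$ lie in one closed quadrant. Hence

$$|\lambda+g\sqrt\lambda|\ge g|\sqrt\lambda|,\qquad|\lambda+g\sqrt\lambda+b|\ge|\lambda+b|\ge b.$$

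Summing a geometric series gives $\|(\lambda+b)^{-1}\|_M\le(2b)^{-1/2}=1/(4\gamma)$. The comparison above now yields

$$\|d\|_M\le\frac1{2\gamma}\Big(1+\frac bg\sqrt\Omega\Big)=\frac1\gamma,\qquad\|c\|_M\le2\gamma\Big(\frac1{4\gamma}+\frac gb\sqrt\Omega\Big)\le1.$$

Since $\lambda c-2\gamma=-2\gamma b/(\lambda+g\sqrt\lambda+b)$, it also yields

$$\Big(\sum_{s=1}^{M-1}(c_s-c_{s-1})^2\Big)^{1/2}\le\|\lambda c-2\gamma\|_M\le4\gamma^2.\tag{6.4}$$

Define

$$a_i=\sum_{l=i}^Md_{l-i}e_l,\qquad u_j=\sum_{l=1}^jc_{j-l}e_l\quad(0\le j\le M).$$

Then $\langle a_i,u_j\rangle$ equals 1 for $i\le j$ and 0 otherwise. Let $U=\operatorname{conv}\{u_0,\dots,u_M\}\subset X$, $\bar u=u_M$, $\omega=0$ and

$$\psi(x)=\frac1{4M}\sum_{i=1}^M\langle a_i,x\rangle+\frac8\gamma\operatorname{dist}(x,U).$$

The linear part of $\psi$ equals $j/(4M)$ at $u_j$ and has Lipschitz constant $1/(4\gamma)$. So $\psi\ge0$, $\psi(\bar u)=1/4$, and (A) holds.

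Let $(x,y)\in Z$ with $x,y\perp e_k,\dots,e_M$, and let $\xi=\xi(x,y)$. In the subproblem for $D$, the distance to $U$ has coefficient $4/5$. The remaining terms have Lipschitz constant $1/8+2\rho<4/5$ on $X$. Projection on $U$ would thus improve any point outside $U$, so $\xi=\sum\mu_ju_j$ is a convex combination. Put

$$\xi'=\sum_j\mu_ju_{\min(j,k)},\qquad\theta=\sum_{j>k}\mu_j(j-k).$$

Lemma 3 gives $L_0(\xi',y)\le L_0(\xi,y)$, and $\psi(\xi')=\psi(\xi)-\theta/(4M)$.

By (6.4), $\|\Pi_k(u_{j+1}-u_j)\|\le4\gamma^2$ for $k\le j<M$. Hence $\|\xi'-\Pi_k\xi\|\le4\gamma^2\theta$. All the points involved lie in the unit ball, so

$$\|\xi'-x\|^2-\|\xi-x\|^2\le\|\xi'-x\|^2-\|\Pi_k\xi-x\|^2\le16\gamma^2\theta.$$

The objective changes by at most $\theta\,[\,8\rho\gamma^2-\gamma/(40M)\,]\le0$. By uniqueness $\xi=\xi'$, which proves (6.2). □

We can now combine the upper and lower bounds.

**Theorem 4.** *Let $0<\varepsilon\le1/200$ and $\rho>0$. For deterministic methods and problems satisfying (A),*

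$$N_{\rm free}\asymp\varepsilon^{-2}+\min\{\rho^{-1/2}\varepsilon^{-3/2},\ \varepsilon^{-4}\}.$$

*If in addition $\rho\ge e^{-1/(200\varepsilon)}$, then*

$$N_{\rm feas}\asymp\varepsilon^{-2}+(\rho\varepsilon)^{-1}.$$

*The lower bounds hold already when $X$ and $Y$ are unit balls of sufficiently large dimension.*

**Proof.** The upper bounds follow from Theorems 2 and 3.

Suppose that a method guarantees gap at most $\varepsilon$ with $N$ calls. Put $M=N+1$ and $\gamma=25\varepsilon$, so that $\gamma/20>\varepsilon$. By Lemmas 4 and 5,

$$M>(3\gamma)^{-2}\qquad\text{and}\qquad M>\min\big\{(3\gamma)^{-4},(1080\rho\gamma^3)^{-1/2}\big\}.$$

In particular $M>2$, so $N\ge M/2$. This proves the first assertion and gives the term $\varepsilon^{-2}$ in the second.

Now let all calls be feasible. If $\rho>1/3$, then $(\rho\varepsilon)^{-1}\le\varepsilon^{-2}$ and we are done. Otherwise Lemmas 4 and 6 give

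$$M>\min\big\{(8000\rho\varepsilon)^{-1},\ e^{1/(100\varepsilon)-1}\big\}.$$

The restriction on $\rho$ implies $(\rho\varepsilon)^{-1}\le200\,e^{1/(100\varepsilon)}$, so the minimum is its first term. □

The lower bounds remain valid if each call also returns the numbers $L(x,y)$, $P(x,y)$ and $D(x,y)$, because in the proof of Lemma 4 these do not depend on the completion either. The theorem makes no claim about randomized methods, or about the exact order of $N_{\rm feas}$ for $\rho<e^{-1/(200\varepsilon)}$.

## 7. Application to decomposable problems

Suppose that $X=\prod_jX_j$ and $Y=\prod_iY_i$ are compact and convex, and that

$$L(x,y)=\sum_{i,j}L_{ij}(x_j,y_i)$$

with finite convex-concave terms, possibly nonsmooth in both arguments. A joint proximal step for $L$ couples all the blocks. The responses, however, split into the independent subproblems

$$\min_{\xi_j\in X_j}\Big[\sum_iL_{ij}(\xi_j,y_i^k)+\frac\rho2\|\xi_j-x_j^k\|^2\Big],\qquad\max_{\eta_i\in Y_i}\Big[\sum_jL_{ij}(x_j^k,\eta_i)-\frac\rho2\|\eta_i-y_i^k\|^2\Big].$$

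In the method of section 3 each block solves its subproblem, moves towards the solution with a prescribed stepsize, and reports its new decision. No values or subgradients are exchanged, and the stepsize requires no sum over the blocks. Theorem 1 gives convergence of the averages. In the original units, Theorem 2 gives $O(G^2R^2/\varepsilon^2)$ rounds whenever $\varepsilon\le GR$ and $\rho\ge\varepsilon/R^2$.

The method of section 5 decomposes in the same way. Moving the center from the origin to $-\kappa p$ adds the linear charge $(\sigma-\rho)\langle p_j,\xi_j\rangle$ to the subproblem of block $j$, and similarly for the dual blocks. The difference between (1.2) and (1.3) is therefore what a coordinator gains, in the worst case, from being able to quote arbitrary prices in addition to proposing feasible plans.
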